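\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\si}{\sigma}
\newcommand{\bP}{\overline\Phi}

\begin{document}

\title{Exact converses to the exponential bound for sums of bounded and Winsorized random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent random variables, each confined to an interval of length $b$, and let $r(x)$ be the signed square root of twice the Cram\'er transform of $S$. It is shown that
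$\P(S\ge x+b)\le1-\Phi(r(x))\le\P(S>x-b)$
for all real $x$. Neither the shift $b$ nor the normal tail function can be improved. This extends the Zubkov--Serov inequalities from the binomial law to all such sums. It also gives the Tusn\'ady-type coupling $|S-\E S-\si Z|\le b(1+Z^2/4)$, where $\si^2=\Var S$ and $Z$ is standard normal, with the best possible constant $1/4$.

For $n\ge2$ independent summands Winsorized only from above, without moment conditions, the largest possible value of the exponential bound is found in terms of the tail probability $p$ obtained by moving one suitably chosen summand to its cut level. For $p\le1/e$ this value increases to $e\,p\ln(1/p)$ as $n\to\infty$.
\end{abstract}

\section{Introduction}\label{intro}

The Cram\'er transform of a random variable (r.v.) $S$ is the function
\begin{equation}\label{eq:I}
I(x):=\sup_{c\in\R}\big(cx-\ln\E e^{cS}\big).
\end{equation}
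It gives the exponential bound $\P(S\ge x)\le e^{-I(x)}$ for $x\ge\E S$. When $S$ is a sum of independent r.v.'s, $I$ is computed from the exponential moments of the individual summands. If these moments are infinite, the summands are first cut off, at one end or at both.

Pinelis \cite{pin} obtained exact lower bounds on the exponential moments of the Winsorized r.v.\ $y\wedge X$, for use with the tilt transform in large deviation problems. What is wanted in the end, however, is a bound on a probability. The customary passage from exponential moments to probabilities applies the Chebyshev or the Berry--Esseen inequality to the tilted sum. Exactness is lost at that step, and error terms involving the tilted moments appear. This raises the question of exactly how much the exponential moments of independent summands say about the tail of their sum.

Some allowance has to be made. If $S$ is a single Bernoulli r.v.\ with a small parameter $\theta$ and $0<x<1$, then $\P(S\ge x)=\theta$, whereas $e^{-I(x)}$ is of the order of $\theta^x$. We show that an allowance for \emph{one} summand is enough, and that the question then has an exact answer for both kinds of cut.

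Suppose that each summand lies in an interval of length $b$. Then the normal tail at the point $\sqrt{2I(x)}$ is, for every $x\ge\E S$, between the tails of $S$ at $x+b$ and at $x-b$ (Theorem~\ref{th:G}). There is no remainder or constant factor, and no condition on the number of summands, their variances, or the size of the deviation.

Suppose instead that the summands are arbitrary independent r.v.'s Winsorized from above. Let $p$ be the largest tail probability that can be obtained by replacing one summand by its cut level. If $p\le1/e$, then the exponential bound is at most $e\,p\ln(1/p)$. Theorem~\ref{th:W} gives the exact form of this inequality for each number $n\ge2$ of summands.

\section{Results}\label{results}

Throughout, $X_1,\dots,X_n$ are independent real-valued r.v.'s. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bP:=1-\Phi$. All proofs are given in Section~\ref{proofs}.

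\subsection{Bounded summands}\label{bounded}

Take any real $b>0$. In this subsection, each $X_i$ takes its values in an interval of length $b$, which may depend on $i$. For instance, the $X_i$'s may result from Winsorizing arbitrary independent r.v.'s at both ends. Let
\[
S:=X_1+\dots+X_n,\qquad m:=\E S,\qquad \si^2:=\Var S,
\]
and, with $I$ as in \eqref{eq:I},
\[
r(x):=\operatorname{sign}(x-m)\sqrt{2I(x)}\in[-\infty,\infty].
\]

\begin{theorem}\label{th:G}
For all real $x$,
\begin{equation}\label{eq:G}
\P(S\ge x+b)\le\bP\big(r(x)\big)\le\P(S>x-b).
\end{equation}
Neither inequality remains true in general if $b$ in \eqref{eq:G} is replaced by $\beta b$ with a fixed $\beta<1$. Moreover, for each real $z$ there is a sequence of pairs $(S,x)$ with $r(x)=z$ along which both probabilities in \eqref{eq:G} tend to $\bP(z)$.
\end{theorem}

In particular, every bound on exponential moments improves itself. If $x\ge m$ and $I(x)\ge J>0$, then
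\[
\P(S\ge x+b)\le\bP(\sqrt{2J})\le\frac{e^{-J}}{\sqrt{4\pi J}}.
\]
For example, let $0\le X_i\le1$, $\theta:=m/n\in(0,1)$, and $\theta\le u<1$. Hoeffding's bound \cite{hoeff} on $\E e^{cS}$ then gives
\[
\P(S\ge nu+1)\le\bP\Big(\sqrt{2n\big[u\ln\tfrac u\theta+(1-u)\ln\tfrac{1-u}{1-\theta}\big]}\,\Big).
\]

The next result involves only the mean and the variance. Let $h(u):=(1+u)\ln(1+u)-u$ for $u>-1$, and $h(-1):=1$.

\begin{corollary}\label{cor:T}
Suppose that $\si>0$.
\begin{enumerate}[(I)]
\item One has
\begin{alignat*}{2}
\P(S-m\ge t+b)&\le\bP\Big(\tfrac\si b\sqrt{2h(bt/\si^2)}\,\Big)\quad&&\text{for }t\ge0,\\
\P(S-m>t-b)&\ge\bP\Big(\tfrac\si b\sqrt{2h(-bt/\si^2)}\,\Big)\quad&&\text{for }0\le t\le\si^2/b.
\end{alignat*}
\item Let $Z$ be standard normal, and realize $S$ as $Q(\Phi(Z))$, where $Q$ is the quantile function of $S$. Then
\begin{equation}\label{eq:T}
|S-m-\si Z|\le b\Big(1+\frac{Z^2}4\Big)\quad\text{almost surely.}
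\end{equation}
The constant $1/4$ cannot be decreased, even if one allows other couplings and replaces the term $1$ by any other absolute constant.
\end{enumerate}
\end{corollary}

\subsection{Winsorization from above}\label{win}

Now let $n\ge2$, and let the distributions of the $X_i$'s be arbitrary. Take any real $x,y_1,\dots,y_n$, put $W_i:=y_i\wedge X_i$, and introduce
\begin{equation}\label{eq:C,p}
C:=\inf_{c\ge0}e^{-cx}\prod_{i=1}^n\E e^{cW_i},\qquad
p:=\max_{1\le i\le n}\P\Big(y_i+\sum_{j\ne i}W_j\ge x\Big).
\end{equation}
So $C$ is the exponential bound on $\P(\sum_jW_j\ge x)$, and $p$ is the probability of that event after one nonrandomly chosen summand has been moved to its cut level. With $u_n:=(1-1/n)^{n-1}$, define
\[
\psi_n(u):=
\begin{cases}
\dfrac{n^n}{(n-1)^{n-1}}\,u\big(1-u^{1/(n-1)}\big)&\text{if }0\le u\le u_n,\\[2mm]
1&\text{if }u_n\le u\le1.
\end{cases}
\]
Define also $\psi(u):=e\,u\ln(1/u)$ for $0<u\le1/e$, with $\psi(0):=0$ and $\psi:=1$ on $[1/e,1]$. These functions are continuous, concave and nondecreasing, and $\psi_n\to\psi$ pointwise.

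\begin{theorem}\label{th:W}
One has
\begin{equation}\label{eq:W}
C\le\psi_n(p)\le\psi(p).
\end{equation}
For each $n\ge2$ and each given value of $p\in(0,1)$, the supremum of $C$ equals $\psi_n(p)$, even over identically distributed two-valued summands. Also, if $C=e^{-J}>0$, then
\begin{equation}\label{eq:explicit}
p\ge\frac{e^{-J}}{e\,(1+J+\sqrt{2J})}.
\end{equation}
\end{theorem}

If the $X_i$'s are identically distributed and $y_i=y$ for all $i$, then simply $p=\P(W_1+\dots+W_{n-1}\ge x-y)$. For nonnegative infinitely divisible laws, no summand needs to be moved.

\begin{corollary}\label{cor:ID}
For any nonnegative infinitely divisible r.v.\ $T$ and any real $x$,
\[
\P(T\le x)\le\inf_{c\ge0}e^{cx}\,\E e^{-cT}\le\psi\big(\P(T\le x)\big).
\]
The second inequality is exact for each value of $\P(T\le x)$ in $(0,1)$.
\end{corollary}

\subsection{Discussion and comparison}\label{discussion}

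Theorem~\ref{th:W} turns the bounds of \cite{pin} into bounds on probabilities. By \cite[Theorem~2.2]{pin}, the minimum of $\E e^{c(1\wedge X)}$ over all $c>0$ and all $X$ with $\E X\ge0$ and $\E X^2\le\si^2$ is an explicitly described number $L=L_{W;\si}\in(0,1)$. It is attained at some $c=c_\si$ and some two-valued $X$. So, for independent copies $X_i$ of any $X$ in this class, \eqref{eq:explicit} yields
\[
\P\Big(\sum_{i=1}^{n-1}1\wedge X_i\ge-1\Big)\ge\frac{L^n}{e\,(1+J+\sqrt{2J})},\qquad J:=n\ln\frac1L.
\]
For the extremal $X$ this probability is at most $e^{c_\si}L^{n-1}$, by Markov's inequality. Thus $L_{W;\si}$ is the exact worst-case exponential rate of decay.

One also sees another advantage of Winsorization over truncation. The cut level carries the mass $\P(W_i=y_i)=\P(X_i\ge y_i)$, and therefore
\[
p\,\min_i\P(X_i\ge y_i)\le\P\Big(\sum_jW_j\ge x\Big)\le C.
\]
With \eqref{eq:explicit}, this is a two-sided estimate of one and the same probability. Truncation places no mass at a positive cut level, so this step is not available for it.

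For binomial $S$, $b=1$, and integer $x$, inequalities \eqref{eq:G} are due to Zubkov and Serov \cite{ZS}, who built on Alfers and Dinges \cite{AD}. Harremo\"es \cite{har} obtained such inequalities for several other classical families. The proofs in those papers use the explicit form of the distributions.

For general summands, the classical sharpenings and converses of the exponential bound are those of Feller \cite{feller} and Bahadur and Ranga Rao \cite{BR}. Later results include Talagrand's missing factor \cite{tal}, the expansions of Fan, Grama and Liu \cite{FGL}, and the lower bounds of Zhang and Zhou \cite{ZZ}. These are either asymptotic or contain additional constants, error terms, or restrictions on the range of $x$. We know of no earlier inequality of the form \eqref{eq:G} for arbitrary bounded summands.

Tusn\'ady's lemma, in the form proved by Bretagnolle and Massart \cite{BM}, contains \eqref{eq:T} for the symmetric binomial law, with $1/8$ in place of $1/4$. Quantile coupling inequalities for more general sums, typically with unspecified constants and on a restricted range, are surveyed by Mason and Zhou \cite{MZ}. We do not claim that the term $1$ in \eqref{eq:T} is optimal.

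As for one-sided cuts, Hahn and Klass \cite{HK} showed that for i.i.d.\ summands a truncated exponential bound $F$ satisfies $\mathrm{const}\cdot F^2\le\P(S\ge x)\le2F$. Jain and Pruitt \cite{JP} established the logarithmic sharpness of the exponential bound for lower tails of subordinators. Corollary~\ref{cor:ID} is an exact nonasymptotic form of that fact.

The case $C=1$ of Theorem~\ref{th:W} gives $\P(Y_1+\dots+Y_{n-1}\le n)\ge u_n>1/e$ for i.i.d.\ nonnegative $Y_i$ with mean $1$. This is the i.i.d.\ case of the bound conjectured by Feige \cite{feige}. That conjecture was recently proved in \cite{fu,NW}, and the more general one of Samuels was proved by Ling \cite{ling} and refined by Han and Nie \cite{HN}. Those theorems concern thresholds above the mean of a nonnegative sum. Theorem~\ref{th:W} covers the large deviations on the other side of the mean as well. It does not identify the summand to be moved, and we do not derive Samuels' inequality from it.

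The idea of differentiating a tail probability along an exponential family is present in \cite{ZS}, and formula \eqref{eq:russo} below is of the Margulis--Russo type. In place of the explicit densities used in \cite{ZS}, we use the optimality conditions at a worst-case product measure. Inequalities \eqref{eq:w1} and \eqref{eq:w2} are differential relatives of the steps in \cite[Claim~3.2]{ling} and \cite[Lemmas~2.2 and~2.4]{HN}. No result of these papers is used in the proofs.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:G}]
By rescaling, let $b=1$. The first inequality in \eqref{eq:G} is the second one applied to $-S$ and $-x$. So we have to show that
\begin{equation}\label{eq:F}
F:=\P(S>x-1)-\bP\big(r(x)\big)\ge0.
\end{equation}

Let $\Lambda(s):=\ln\E e^{sS}$ and $V:=\Lambda''$. Let $\P_s$ be the tilted measure, with density $e^{sS-\Lambda(s)}$ relative to $\P$. The $X_i$'s are independent under $\P_s$. Hence $V(s)$ and $V'(s)$ are the sums of their second and third central moments under $\P_s$. Since $|X_i-\E_sX_i|\le1$, it follows that
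\begin{equation}\label{eq:V}
|V'|\le V.
\end{equation}

\emph{Step 1: reductions.} Let $S_*$ and $S^*$ be the essential infimum and supremum of $S$. If $x\le S_*$, then $\P(S>x-1)=1$. If $x\ge S^*$, then $r(x)\ge0$ and $\bP(r(x))\le e^{-I(x)}=\P(S=x)$. So \eqref{eq:F} holds unless
\begin{equation}\label{eq:interior}
S_*<x<S^*.
\end{equation}

It suffices to consider finite-valued summands. Indeed, assume \eqref{eq:interior}, and round each $X_i$ down to a grid of step $1/k$ starting at the left endpoint of its interval. The new sum $S_k$ satisfies $S-n/k\le S_k\le S$. By \eqref{eq:interior}, there are $K,\eta>0$ such that $cx-\ln\E e^{cS_k}\le K-\eta|c|$ for all real $c$ and all large $k$. So the suprema in \eqref{eq:I} may be taken over one compact set, and the value of $r(x)$ for $S_k$ converges to that for $S$. Since $\P(S_k>x-1)\le\P(S>x-1)$, inequality \eqref{eq:F} passes to the limit.

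\emph{Step 2: a worst-case measure.} Fix $x$ and finite sets $\mathcal X_1,\dots,\mathcal X_n$ of diameter at most $1$. Regard $F$ as a function on the compact set of all product probability measures on $\mathcal X_1\times\dots\times\mathcal X_n$.

The function $e^{-I(x)}=\inf_c\E e^{c(S-x)}$ is upper semicontinuous there, as an infimum of continuous functions. It is also lower semicontinuous: if $\P^{(k)}\to\P$ on a finite set, then for each $\varepsilon>0$ one eventually has $\P^{(k)}\ge(1-\varepsilon)\P$. Since $I(x)=0$ whenever $m=x$, we see that $F$ is continuous.

Suppose that the minimum of $F$ is negative, and let $\P$ be a minimizer. From now on, all notation refers to this measure. By Step~1, \eqref{eq:interior} holds. So $\si>0$, and there is a unique real $c$ with $\Lambda'(c)=x$. Write $I:=I(x)$, $r:=r(x)$, and $D:=x-m$. Then
\begin{equation}\label{eq:D,I}
\begin{gathered}
D=\int_0^cV(u)\dd u,\qquad I=\int_0^cuV(u)\dd u,\\
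r=c\,\Big(2\int_0^1\tau V(c\tau)\dd\tau\Big)^{1/2}.
\end{gathered}
\end{equation}
In particular, $c$, $D$ and $r$ have the same sign. By \eqref{eq:D,I} and the implicit function theorem, $F$ is smooth on the set of product measures with the same support as $\P$, including those for which $c=0$.

\emph{Step 3: the first-order conditions.} Let $v$ and $v'$ be atoms of $X_i$. Move a small mass $t$, of either sign, from $v'$ to $v$, and denote the derivative at $t=0$ by a dot. The derivative of $\P(S>x-1)$ is $q_i(v)-q_i(v')$, where
\[
q_i(v):=\P(S-X_i+v>x-1).
\]
If $c\ne0$, then the stationarity of $cx-\Lambda(c)$ in $c$ gives
\[
r\dot r=\dot I=-\frac{e^{cv}-e^{cv'}}{\E e^{cX_i}}.
\]
If $c=0$, then the equation $\Lambda'(c)=x$ gives $v-v'+\si^2\dot c=0$, and so $\dot r=\si\dot c=-(v-v')/\si$ by \eqref{eq:D,I}. Therefore the condition $\dot F=0$ reads
\begin{equation}\label{eq:first}
q_i(v)-q_i(v')=\varphi(r)\big(g_i(v)-g_i(v')\big),
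\end{equation}
where
\[
g_i(v):=\frac{e^{cv}}{r\,\E e^{cX_i}}\ \text{ if }c\ne0,\qquad g_i(v):=\frac v\si\ \text{ if }c=0.
\]

\emph{Step 4: the second derivative along the tilt.} Let $F(s)$ and $r_s$ be the values of $F$ and $r$ at the product measure $\P_s$. By the minimality of $\P$,
\begin{equation}\label{eq:second}
F''(0)\ge0.
\end{equation}
Put $P(s):=\P_s(S>x-1)$. Let $X_i'$ be a copy of $X_i$ independent of $X_1,\dots,X_n$, and let
\[
B_i:=\{S-X_i+X_i'\le x-1<S\}.
\]
Symmetrizing the covariances in $P'(s)=\sum_i\Cov_s(X_i,\ii{S>x-1})$, we get
\begin{equation}\label{eq:russo}
P'(s)=\sum_i\frac{\E\big[(X_i-X_i')\,e^{s(S+X_i')};B_i\big]}{\E e^{s(S+X_i')}}.
\end{equation}
Hence, with $m_i:=\E X_i$,
\[
P''(0)=\sum_i\E\big[(X_i-X_i')(S+X_i'-m-m_i);B_i\big].
\]

Let $\xi_i:=X_i-m_i$ and $\xi_i':=X_i'-m_i$. On $B_i$ one has $0<X_i-X_i'\le1$, and so
\[
S+X_i'-m-m_i\le D-1+\xi_i\le D-\tfrac12+\tfrac12(\xi_i+\xi_i').
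\]
Also, $\P(B_i\mid X_i,X_i')=\big(q_i(X_i)-q_i(X_i')\big)\ii{X_i>X_i'}$. We now use \eqref{eq:first} and the identity
\[
\E\big[(f(X)-f(X'))(g(X)-g(X'));X>X'\big]=\Cov\big(f(X),g(X)\big)
\]
for independent copies $X$ and $X'$. The result is
\begin{equation}\label{eq:P''}
P''(0)\le\varphi(r)\sum_i\Big[\big(D-\tfrac12\big)\Cov\big(\xi_i,g_i(X_i)\big)+\tfrac12\Cov\big(\xi_i^2,g_i(X_i)\big)\Big].
\end{equation}

On the other hand, directly from \eqref{eq:I},
\begin{equation}\label{eq:r_s}
r_s^2/2=I-sx+\Lambda(s).
\end{equation}
It remains to show that \eqref{eq:P''} and \eqref{eq:r_s} contradict \eqref{eq:second}.

\emph{Step 5: the case $c=0$.} Here $D=I=r=0$. Let $\kappa:=V'(0)$, so that $|\kappa|\le\si^2$ by \eqref{eq:V}. Inequality \eqref{eq:P''} becomes $P''(0)\le\varphi(0)(\kappa-\si^2)/(2\si)$. By \eqref{eq:r_s},
\[
r_s=-\si s-\frac{\kappa s^2}{6\si}+O(s^3).
\]
So the second derivative of $\bP(r_s)$ at $0$ is $\varphi(0)\kappa/(3\si)$, and
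\[
F''(0)\le\frac{\varphi(0)}\si\Big(\frac\kappa6-\frac{\si^2}2\Big)<0.
\]

\emph{Step 6: the case $c\ne0$.} Here $\sum_i\E_c\xi_i=D$, and \eqref{eq:P''} becomes
\[
P''(0)\le\frac{\varphi(r)}r\Big[D^2-\frac D2+\frac12\sum_i\E_c\xi_i^2-\frac{\si^2}2\Big].
\]
By \eqref{eq:r_s}, at $s=0$ one has $r\,r_s'=-D$ and $r\,r_s''+(r_s')^2=\si^2$. So the second derivative of $\bP(r_s)$ at $0$ equals
\[
\frac{\varphi(r)}r\Big[D^2+\frac{D^2}{2I}-\si^2\Big].
\]
Subtracting, we find that
\begin{equation}\label{eq:F''}
F''(0)\le\frac{\varphi(r)D}{2r}\Big[\frac MD-1-\frac DI\Big],
\qquad M:=\sum_i\E_c\xi_i^2+\si^2.
\end{equation}
Since $D/r>0$, it is enough to show that the last bracket is negative.

Let $\hat X_i$ be independent of $X_i$ and have the $\P_c$-distribution of $X_i$. Put $\Delta_i:=\hat X_i-X_i$. Then $|\Delta_i|\le1$, $\sum_i\E\Delta_i=D$, and $\sum_i\E\Delta_i^2=M$. Relative to the law of two independent copies of $X_i$, the pair $(\hat X_i,X_i)$ has a density equal to a symmetric function times $e^{c\Delta_i/2}$. Conditioning on the unordered pair, we obtain
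\[
\E\Delta_i=\E\big[|\Delta_i|\tanh(c|\Delta_i|/2)\big].
\]
Put $\gamma:=|c|$. By concavity, $u\tanh(\gamma/2)\le\tanh(\gamma u/2)\le\gamma u/2$ for $u\in[0,1]$. Thus
\begin{equation}\label{eq:M}
\frac2\gamma\le\frac M{|D|}\le\coth\frac\gamma2.
\end{equation}

Next, by \eqref{eq:D,I}, $I/|D|$ is the mean of the probability density on $[0,\gamma]$ proportional to $V(u\operatorname{sign}c)$. By \eqref{eq:V}, this density lies, in the likelihood ratio order, between those proportional to $e^{-u}$ and $e^u$. Comparing the means gives
\begin{equation}\label{eq:I/D}
1-\frac\gamma{e^\gamma-1}\le\frac I{|D|}\le\frac{\gamma e^\gamma}{e^\gamma-1}-1.
\end{equation}
The lower bound here is greater than $\gamma/(2+\gamma)$, because $e^\gamma-1>\gamma+\gamma^2/2$. The upper bound is less than $(e^\gamma-1)/2$, because $\gamma<\sinh\gamma$. So, if $c>0$, then \eqref{eq:M} and \eqref{eq:I/D} yield
\[
\frac MD-1\le\frac2{e^\gamma-1}<\frac DI.
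\]
If $c<0$, then they yield
\[
\frac MD-1\le-\frac2\gamma-1<-\frac{|D|}I=\frac DI.
\]
In both cases $F''(0)<0$ by \eqref{eq:F''}. This contradicts \eqref{eq:second} and proves \eqref{eq:G}.

\emph{Step 7: exactness.} We may take $\beta\in[0,1)$. Let $S$ be a Bernoulli r.v.\ with parameter $\theta\downarrow0$, and fix $x\in(\beta,1)$. Then $\P(S>x-\beta)=\theta$, whereas $I(x)=x\ln(1/\theta)+O(1)$ and hence $\bP(r(x))=\theta^{x+o(1)}$. So the second inequality in \eqref{eq:G} fails with the shift $\beta$. By symmetry, so does the first.

Finally, let $S$ be binomial with parameters $n\to\infty$ and $1/2$. The solution of $r(x)=z$ satisfies $(x-m)/\si\to z$, and the last assertion follows from the central limit theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T}]
Again let $b=1$.

(I)\quad By \eqref{eq:V}, $\si^2e^{-u}\le V(u)\le\si^2e^u$ for $u\ge0$. Integrating twice, we get
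\[
\si^2(e^{-c}-1+c)\le\Lambda(c)-cm\le\si^2(e^c-1-c)\qquad(c\ge0).
\]
For $t\ge0$, the supremum defining $I(m+t)$ may be taken over $c\ge0$. Therefore
\begin{equation}\label{eq:h}
\si^2h(t/\si^2)\le I(m+t)\le\si^2h(-t/\si^2),
\end{equation}
where the second inequality is for $t\le\si^2$. Now apply Theorem~\ref{th:G}.

(II)\quad Let $x_\pm(z):=m+\si z\pm z^2/4$. We claim that
\begin{equation}\label{eq:x+-}
r\big(x_-(z)\big)\le z\le r\big(x_+(z)\big)\quad\text{for all real }z.
\end{equation}
Replacing $S$ by $-S$ if necessary, assume that $z\ge0$. The function $w\mapsto h(w^2-1)-2(w-1)^2$ vanishes at $w=1$ and has the derivative $4(w\ln w-w+1)\ge0$. So it is nonnegative on $[1,\infty)$ and nonpositive on $[0,1]$.

Take $w=1\pm z/(2\si)$ and use \eqref{eq:h}. This gives the second inequality in \eqref{eq:x+-} for all $z\ge0$, and the first one for $z\le2\si$. For $z>2\si$, the first inequality follows because $x_-(z)\le x_-(2\si)$ and $r$ is nondecreasing.

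By \eqref{eq:G} and \eqref{eq:x+-},
\[
\P\big(S\le x_-(z)-1\big)\le\Phi(z)\le\P\big(S<x_+(z)+1\big).
\]
Hence $x_-(z)-1\le Q(\Phi(z))\le x_+(z)+1$ at every continuity point $z$ of the monotone function $Q\circ\Phi$. This proves \eqref{eq:T}.

Suppose now that $|S-m-\si Z|\le A+BZ^2$ almost surely, for some coupling of $Z$ with a binomial r.v.\ $S$ with parameters $n$ and $\theta$. One has $S\ge0$, and $Z$ falls in every neighborhood of $-2\si$ with positive probability. So $2\si^2-m\le A+4B\si^2$. Here $m=\si^2/(1-\theta)$. Letting $n\to\infty$ and then $\theta\downarrow0$, we obtain $B\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:W}]
Put
\[
Y_i:=y_i-W_i\ge0,\qquad U:=\sum_jW_j-x,\qquad U_i:=U+Y_i.
\]
Then $U$ is bounded from above, $U_i$ is independent of $Y_i$, and $p=\max_i\P(U_i\ge0)$. If $\P(U>0)=0$, then $C=\P(U=0)\le p\le\psi_n(p)$, by the concavity of $\psi_n$. So assume that $\P(U>0)>0$.

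In this proof, let $\Lambda(s):=\ln\E e^{sU}$ for $s\ge0$, and let $\P_s$ have the density $e^{sU-\Lambda(s)}$. For $s>0$, the $Y_i$'s are independent under $\P_s$ and have finite moments of all orders. Moreover, $(\E_sf)'=\Cov_s(U,f)$ for any $f$ of at most polynomial growth in the $Y_i$'s. With $u_+:=\max(u,0)$, introduce the following functions of $s>0$:
\begin{gather*}
\mu:=\E_sU=\Lambda',\qquad G:=\E_sU_+>0,\qquad \delta_i:=\Cov_s(-Y_i,U_+)/G,\\
p_i:=\P_s(U_i\ge0),\qquad \rho:=\max_ip_i.
\end{gather*}
Then $\sum_i\delta_i=G'/G$ and $\rho(0+)=p$. Also, $p_i(s)\to1$ as $s\to\infty$, because $\P_s(U\le0)\le e^{-\Lambda(s)}\to0$.

\emph{Step 1: three inequalities.} For each $i$,
\begin{align}
0\le G\delta_i&\le p_i\Var_sY_i,\label{eq:w1}\\
p_i'/p_i&\le G'/G-\delta_i,\label{eq:w2}\\
p_i'&\le G-\mu p_i.\label{eq:w3}
\end{align}

To see \eqref{eq:w1}, condition on $U_i$. Then $U_+=(U_i-Y_i)_+$ is a nonincreasing $1$-Lipschitz function of $Y_i\ge0$, and it vanishes identically if $U_i<0$.

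For \eqref{eq:w2}, let $g(u):=\E_s(u-Y_i)_+$. This function is nondecreasing and vanishes for $u\le0$, and $\E_sg(U_i)=G$. Chebyshev's association inequality, applied conditionally on $U_i\ge0$, gives
\[
\E_s(U_i\mid U_i\ge0)\le\E_s[U_ig(U_i)]/G.
\]
Subtract $\E_sU_i$ from both sides. The left side becomes $p_i'/p_i$, and the right side becomes $\Cov_s(U_i,U_+)/G=G'/G-\delta_i$.

Finally, $p_i'=\E_s[U;U_i\ge0]-\mu p_i$, which implies \eqref{eq:w3}.

\emph{Step 2: a bound on the mean.} We claim that, at every point $t>0$,
\begin{equation}\label{eq:static}
\mu\le\frac G\rho\Big(n-(n-1)\rho^{-1/(n-1)}\Big).
\end{equation}
Fix $t$, and put $\rho_0:=\rho(t)$ and $d:=G(t)/\rho_0$. For $s\ge t$, let
\[
\ell_i(s):=\int_t^s\delta_i(u)\dd u,\qquad
R(s):=\Big(\frac{G(s)}{G(t)}\Big)^{1/n}=\exp\Big(\frac1n\sum_i\ell_i(s)\Big).
\]
Integration of \eqref{eq:w2} shows that
\begin{equation}\label{eq:G/p}
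G(s)/p_i(s)\ge d\,e^{\ell_i(s)}.
\end{equation}
By \eqref{eq:w1} and \eqref{eq:G/p},
\[
\mu'=\sum_i\Var_sY_i\ge\sum_i\delta_i\frac G{p_i}\ge d\sum_i\big(e^{\ell_i}\big)'.
\]
So, by the arithmetic--geometric mean inequality, $\mu(s)-\mu(t)\ge dn(R(s)-1)$. Also, $\mu(s)\le G(s)=d\rho_0R(s)^n$. Hence
\begin{equation}\label{eq:R}
\mu(t)\le d\big[\rho_0R(s)^n-n(R(s)-1)\big]\quad\text{for all }s\ge t.
\end{equation}

Taking the geometric mean of \eqref{eq:G/p} over $i$, we get
\[
\rho_0R(s)^{n-1}\ge\Big(\prod_ip_i(s)\Big)^{1/n}\longrightarrow1\quad\text{as }s\to\infty.
\]
Since $R$ is continuous and $R(t)=1$, its values come arbitrarily close to $\rho_0^{-1/(n-1)}$. Substituting this number for $R(s)$ in \eqref{eq:R} gives \eqref{eq:static}.

\emph{Step 3: integration.} If $p\ge u_n$, then $C\le1=\psi_n(p)$. Otherwise, let $s_1\in(0,\infty)$ be the first point at which $\rho=u_n$. On $(0,s_1)$, write $\rho=(1-\theta)^{n-1}$, so that $1/n<\theta<1$. Then \eqref{eq:static} means that
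\[
\frac G\rho\le-\mu\,\frac{1-\theta}{n\theta-1}.
\]
The function $\rho$ is locally Lipschitz. Wherever it is differentiable, $\rho'=p_i'$ for an index $i$ with $p_i=\rho$. So, by \eqref{eq:w3}, almost everywhere on $(0,s_1)$,
\[
\frac{\rho'}\rho\le\frac G\rho-\mu\le-\mu\,\frac{(n-1)\theta}{n\theta-1}.
\]
On the other hand, $\psi_n(\rho)$ is a constant multiple of $\rho\theta$ on this interval, whence
\[
\big(\ln\psi_n(\rho)\big)'=\frac{\rho'}\rho\cdot\frac{n\theta-1}{(n-1)\theta}\le-\mu=-\Lambda'.
\]
Thus $\psi_n(\rho)e^\Lambda$ is nonincreasing on $(0,s_1]$. Since $\Lambda(0+)=0$, we conclude that
\[
\psi_n(p)\ge\psi_n(u_n)\,e^{\Lambda(s_1)}=e^{\Lambda(s_1)}\ge C.
\]

\emph{Step 4: exactness and the remaining assertions.} Let $y_i=0$ and $\P(X_i=-1)=\theta=1-\P(X_i=0)$ for all $i$, where $\theta\in(0,1)$. For $x\in(-1,0)$, one has $p=(1-\theta)^{n-1}$. As $x\downarrow-1$,
\[
C\longrightarrow\inf_{c\ge0}e^c(1-\theta+\theta e^{-c})^n=
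\begin{cases}
n\theta\Big(\dfrac{1-\theta}{1-1/n}\Big)^{n-1}&\text{if }\theta\ge1/n,\\[2mm]
1&\text{if }\theta\le1/n.
\end{cases}
\]
This limit equals $\psi_n(p)$, which proves the exactness.

Adjoining a summand with $X_{n+1}=y_{n+1}=0$ changes neither $C$ nor $p$. So the exactness implies that $\psi_n\le\psi_{n+1}$. Hence $\psi_n\le\psi$, and \eqref{eq:W} is proved.

Inequality \eqref{eq:explicit} is obvious if $p\ge1/e$. Otherwise, $p>0$ by \eqref{eq:W}, and for $a:=\ln(1/p)>1$ we have $a-1-\ln a\le J$. The left side increases in $a\ge1$. It is at least $J$ at $a=1+J+\sqrt{2J}$, since $1+J+\sqrt{2J}\le e^{\sqrt{2J}}$. Therefore $a\le1+J+\sqrt{2J}$, and \eqref{eq:explicit} follows from $p\ge C/(ea)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ID}]
The first inequality is Markov's. Write $T=T_1$ for a subordinator $(T_t)$, and apply Theorem~\ref{th:W} with $X_i=T_{(i-1)/n}-T_{i/n}$, $y_i=0$, and $-x$ in place of $x$. This gives
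\[
\inf_{c\ge0}e^{cx}\,\E e^{-cT}\le\psi\big(\P(T_{1-1/n}\le x)\big).
\]
Since $T_{1-1/n}\uparrow T$ almost surely, the probability on the right tends to $\P(T\le x)$, and the second inequality follows.

For the exactness, let $T$ be Poisson with mean $a>0$, and let $x\uparrow1$. Then $\P(T\le x)=e^{-a}$. The infimum tends to $a\,e^{1-a}$ if $a\ge1$ and to $1$ if $a\le1$, that is, to $\psi(e^{-a})$.
\end{proof}

\end{document}
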